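# On Trace-norm Recovery without Spikiness under General Variance Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for low-rank trace regression usually exclude spiky matrices, although some designs need no such restriction. We ask which designs these are, and answer the question up to logarithmic factors for all measurement matrices with independent signs and arbitrary magnitudes. The answer is a deterministic *load number*, defined through weighted bipartite matchings. If it exceeds a power of a logarithm, trace-norm minimization recovers every matrix of rank $r$ with high probability. If it is below the reciprocal of a logarithm, the method fails on a partial permutation matrix. We also obtain error bounds in the presence of noise, and evaluate the load number in two families of designs. In particular, when rows and columns of a $d\times d$ matrix are measured separately and equally often, $4rd$ measurements determine every rank-$r$ matrix, but the threshold for trace-norm minimization is $d\sqrt{rd}$, up to logarithms.

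## 1. Introduction

Suppose that a matrix $\mathbf B^\star\in\mathbb R^{d\times d}$ of rank at most $r$ is observed through

$$Y_i=\langle \mathbf B^\star,\mathbf X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

and write $\mathfrak X(\mathbf B)=(\langle\mathbf B,\mathbf X_i\rangle)_{i\le n}$. The standard convex estimator minimizes

$$\mathcal L(\mathbf B)=\frac1n\|Y-\mathfrak X(\mathbf B)\|_2^2+\lambda\|\mathbf B\|_*,\tag{2}$$

and its noiseless counterpart is

$$\text{minimize }\|\mathbf B\|_*\quad\text{subject to}\quad\mathfrak X(\mathbf B)=\mathfrak X(\mathbf B^\star).\tag{3}$$

Hamidi and Bayati (2022) analyze these estimators under a general sampling distribution, assuming a bound on a spikiness norm of $\mathbf B^\star$ adapted to that distribution. In their Section 6 they observe that the assumption can sometimes be dropped. Three of their four examples differ only in where the Gaussian entries of a measurement are placed.

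- **Matrix completion.** A measurement occupies one entry. Recovering all rank-one matrices takes at least $d^2$ measurements.
- **Multi-task learning.** A measurement occupies one row. It sees $d$ times as many entries, but $d^2$ measurements are still needed.
- **Gaussian ensembles.** A measurement occupies the whole matrix, and $O(rd)$ measurements recover all matrices of rank $r$.

This suggests a general question. *If the entries of each measurement are placed and scaled arbitrarily, when does (3) recover every matrix of rank $r$?*

**Contributions.**

(i) We define a load number $\mathfrak L_r$ that depends only on the variances of the entries of the $\mathbf X_i$. With $\ell=\log(2nd)$, all rank-$r$ matrices are recovered when $\mathfrak L_r\gtrsim\ell^5$, and recovery fails when $\mathfrak L_r\lesssim1/\ell$. No condition is placed on the variances. By conditioning, the result applies to every sampling distribution that is invariant under sign changes of the entries.

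To our knowledge, no two-sided criterion of this generality was known. Uniform recovery has been derived from restricted isometry (Recht et al., 2010; Candès and Plan, 2011), and from the small-ball method for independent entries with unit variances and bounded fourth moments (Kabanava et al., 2016). The condition of Hamidi and Bayati applies to general distributions but is only sufficient, and Remark 5.1 shows that it can lose a factor of about $d$. For sparse designs, Bourgain et al. (2015) study restricted isometries, while Berinde et al. (2008) and Abdalla (2021) use expansion to recover sparse vectors. Our proof uses the small-ball method (Koltchinskii and Mendelson, 2015) on subsets of the measurements, and counts the relevant subsets by Maurey's sampling argument.

(ii) We show that partial permutation matrices are the hardest targets. If each one of rank at most $r$ is recovered with probability above $1/10$, then polylogarithmically many independent repetitions of the design recover all rank-$r$ matrices simultaneously. This differs from coherence-based results (Gross, 2011; Hariri, 2026; Yan et al., 2026), which concern one fixed incoherent target.

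(iii) We evaluate the load number for randomly placed patterns, which interpolate between the three examples above. We also treat multi-task learning with $m_1$ measurements per row, supplemented by $m_2$ measurements per column. Up to logarithms, (3) then succeeds exactly when $m_1m_2\gtrsim rd$ or $\max(m_1,m_2)\gtrsim d$. Since $m_1=m_2=2r$ already gives injectivity, the convex program is polynomially suboptimal for an isotropic design. Wagner and Zuk (2015) study a different row-and-column design, in which all rows share their sensing vectors.

**Organization of the paper.** Section 2 formulates the problem. Section 3 defines the load number and states the recovery theorem, and Section 4 proves the converse. Sections 5 and 6 contain applications. Appendix A lists the standard results that we use, and Appendix B proves the recovery theorem.

## 2. Notation and Problem Formulation

Throughout, $d\ge2$, $1\le r\le d$ and $\ell=\log(2nd)>1$. The letters $C,c$ denote positive absolute constants. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms, and $\|\cdot\|_{(r)}$ for the sum of the $r$ largest singular values. The product $\circ$, the operations $\vee,\wedge$, and the relation $\le$ are entrywise.

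An *entry* is an element $a\in[d]^2$, and a *line* is a row or a column. A *matching* is a set $F$ of entries with at most one in each line. Its indicator $\mathbf 1_F$ is a *partial permutation matrix*. A *weighting* is a matrix $\chi\ge0$. We put $\chi(F)=\sum_{a\in F}\chi_a$ and

$$\mathfrak m_k(\chi)=\max\{\chi(F):F\text{ is a matching},\ |F|\le k\}.$$

**Assumption 2.1.** We have $(\mathbf X_i)_a=\sqrt{s_{ia}}\,\xi_{ia}$, where the *profiles* $\mathbf S_i=(s_{ia})_a\ge0$ are deterministic. The $\xi_{ia}$ are independent and symmetric, with variance one and $\mathbb E\exp(u\xi_{ia})\le\exp(u^2/2)$ for all real $u$.

Standard normal variables and random signs both qualify. Every linear combination $Z$ of the $\xi_{ia}$ satisfies $\mathbb E\exp(uZ)\le\exp(u^2\mathbb EZ^2/2)$, and hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The assumption is in force throughout.

**Remark 2.1.** Let the $\mathbf X_i$ be i.i.d. from any distribution invariant under changing the sign of a single entry. Given the absolute values of all entries, Assumption 2.1 holds with $s_{ia}=(\mathbf X_i)_a^2$. No moment or isotropy condition is needed. Factored measurements $UV^\top$ lack this invariance and are not covered.

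**Problem 2.1.** Say that *uniform recovery* holds if every $\mathbf B^\star$ of rank at most $r$ is the unique solution of (3). Decide from $\mathbf S_1,\dots,\mathbf S_n$ whether uniform recovery is likely.

## 3. The Load Number and Corresponding Recovery Bounds

### 3.1 Definition of the load number

Fix $\gamma\ge0$. The value $\gamma=0$ corresponds to exact recovery, and positive values measure tolerance to noise. With the convention $0/0=0$, define

$$z_i(\chi)=\langle\mathbf S_i,\chi\rangle+\gamma,\qquad \operatorname{load}_\gamma(\chi)=\max_a\sum_{i=1}^n\frac{s_{ia}\chi_a}{z_i(\chi)}.$$

**Definition 3.1.** The *load number* is

$$\mathfrak L_r(\gamma)=\min_{\chi\ge0,\ \mathfrak m_d(\chi)=1}\ \frac{\operatorname{load}_\gamma(\chi)}{\mathfrak m_r(\chi)},\qquad \mathfrak L_r=\mathfrak L_r(0).$$

The ratio is jointly lower semicontinuous in $(\chi,\gamma)$ and nonincreasing in $\gamma$, and $\chi$ ranges over a compact set. Thus the minimum is attained, and $\mathfrak L_r(\gamma)\to\mathfrak L_r$ as $\gamma\downarrow0$. For $0<u\le1$ we have $u\operatorname{load}_\gamma(\chi)\le\operatorname{load}_\gamma(u\chi)\le\operatorname{load}_\gamma(\chi)$. In particular,

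$$\operatorname{load}_\gamma(\chi)\ge\mathfrak L_r(\gamma)\,\mathfrak m_r(\chi)\qquad\text{whenever }\mathfrak m_d(\chi)\le1.\tag{4}$$

Adding measurements cannot decrease the load number, and using every profile $t$ times multiplies it by $t$. For Gaussian ensembles, $\mathfrak L_r=n/(rd)$, so it can be read as an oversampling ratio.

### 3.2 Intuition for the definition

A weighting describes the ellipsoid $\{\mathbf B:\sum_a\mathbf B_a^2/\chi_a\le1\}$. Every matrix in it has trace norm at most $\sqrt{\mathfrak m_d(\chi)}$, and it contains a matrix of rank at most $r$ with trace norm $\sqrt{\mathfrak m_r(\chi)}$.

Each measurement removes one degree of freedom from this ellipsoid. The load divides that loss among the entries in proportion to $s_{ia}\chi_a$. These shares are deterministic substitutes for leverage scores, and similar expressions appear in the fixed-point equations for Gram matrices with a variance profile (Hachem et al., 2007). If every entry loses little and $r$ entries carry much of the matching weight, we expect a nearly low-rank matrix in the kernel. The next theorem says that there is no other obstruction.

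### 3.3 The recovery theorem

Let $K=C_0\ell^5$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.1.**

(a) *Fix $\gamma>0$ with $\mathfrak L_r(\gamma)\ge2K$. With probability at least $1-\exp(-\ell^3)$, every $\boldsymbol\Delta\in\mathbb R^{d\times d}$ satisfies*

$$\|\boldsymbol\Delta\|_{(r)}\le\sqrt{\frac{2K}{\mathfrak L_r(\gamma)}}\left(\|\boldsymbol\Delta\|_*+\frac{\|\mathfrak X(\boldsymbol\Delta)\|_2}{\sqrt\gamma}\right).\tag{5}$$

(b) *If $\mathfrak L_r>8K$, uniform recovery holds with probability at least $1-\exp(-\ell^3)$.*

The proof, in Appendix B, has three steps. We first build a matrix norm from the weightings of load at most $K$. We then show that a matrix that is large in the dual norm gives large variance to many measurements. These measurements can be chosen from a deterministic family of subsets, small enough for a union bound. Finally, we apply a small-ball estimate to each subset in the family.

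**Remark 3.1.** The number $K$ cannot be replaced by a constant. For even $d$, split every row into pairs of entries and measure each pair $t$ times with random signs. Then $\mathfrak L_r\ge t/2$. However, each pair independently supports a rank-one kernel element with probability $2^{1-t}$, so uniform recovery needs $t\gtrsim\log d$. We do not claim that the exponent five is optimal.

## 4. Lower Bound for Trace-norm Minimization

**Theorem 4.1.** *Let $\gamma\ge0$ and $\mathfrak L_r(\gamma)\le10^{-4}/\ell$. There is a deterministic matrix $\mathbf B\neq0$, supported on a matching $F$ with $|F|\le r$, such that with probability at least $0.9$ some $\mathbf B'$ satisfies*

$$\|\mathbf B'\|_*+\frac{\|\mathfrak X(\mathbf B-\mathbf B')\|_2}{\sqrt\gamma}\le\frac{\|\mathbf B\|_*}{10}.\tag{6}$$

*For $\gamma=0$, this means that $\mathfrak X(\mathbf B')=\mathfrak X(\mathbf B)$ and the second term is omitted. In that case $\mathbf B^\star=\mathbf 1_F$ is not a solution of (3).*

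For $\gamma>0$, taking $\boldsymbol\Delta=\mathbf B-\mathbf B'$ shows that an inequality of the form (5) cannot hold with a leading factor below $9/11$.

*Proof.* Let $\chi$ attain the minimum in Definition 3.1, and let $F$ be a matching in its support that attains $\mu=\mathfrak m_r(\chi)\le1$. Put

$$\theta=\operatorname{load}_\gamma(\chi)=\mu\,\mathfrak L_r(\gamma),\qquad \mathbf B=\chi\circ\mathbf 1_F,\qquad z_i=z_i(\chi).$$

Then $\|\mathbf B\|_*=\mu$. If $\theta=0$, then $\mathfrak X(\mathbf B)=0$ and we take $\mathbf B'=0$. Assume $\theta>0$. We discard measurements with $z_i=0$, since they vanish on the support of $\chi$, which will contain the support of $\mathbf B'$.

Define independent vectors $g_a=\big(\sqrt{\chi_a/z_i}\,(\mathbf X_i)_a\big)_i$ and the matrix

$$\mathbf H=\sum_ag_ag_a^\top+\operatorname{diag}(\gamma/z_i),\qquad\text{so that}\quad\mathbb E\mathbf H=\mathbf I.$$

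The fourth-moment bound gives $\mathbb E[g_{a,i}^2\|g_a\|_2^2]\le3\theta\,\mathbb Eg_{a,i}^2$. By symmetry and Markov's inequality, $\mathbb E[g_ag_a^\top\mathbb I(\|g_a\|_2^2\le6\theta)]$ is diagonal and at least $\frac12\mathbb Eg_ag_a^\top$. Apply Fact A.4 to these truncated summands, after splitting the deterministic term into pieces of norm at most $6\theta$. It gives $\mathbf H\succeq\mathbf I/4$, except with probability $n\exp(-1/(96\theta))\le0.02$.

The vector $V=(\langle\mathbf X_i,\mathbf B\rangle/\sqrt{z_i})_i$ satisfies $\mathbb E\|V\|_2^2\le\theta\mu=\mathfrak L_r(\gamma)\mu^2$. Hence $\|V\|_2^2\le\mu^2/800$, except with probability $0.08$.

On these two events, set $W=\mathbf H^{-1}V$ and $\mathbf B'_a=\sqrt{\chi_a}\langle g_a,W\rangle$. Then $\langle\mathbf X_i,\mathbf B-\mathbf B'\rangle=\gamma W_i/\sqrt{z_i}$, and

$$\sum_a\frac{(\mathbf B'_a)^2}{\chi_a}+\frac{\|\mathfrak X(\mathbf B-\mathbf B')\|_2^2}{\gamma}=W^\top\mathbf HW\le4\|V\|_2^2\le\frac{\mu^2}{200}.\tag{7}$$

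By Fact A.1, $\chi_{jk}\le x_j+y_k$ for nonnegative numbers with $\sum_jx_j+\sum_ky_k=1$. Write $\mathbf B'=\mathbf P+\mathbf Q$ by splitting entry $(j,k)$ in the proportion $x_j:y_k$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\mathbf B'\|_*\le\sum_j\|\mathbf P_{j\cdot}\|_2+\sum_k\|\mathbf Q_{\cdot k}\|_2\le\Big(\sum_{j,k}\frac{(\mathbf B'_{jk})^2}{x_j+y_k}\Big)^{1/2}\le\Big(\sum_a\frac{(\mathbf B'_a)^2}{\chi_a}\Big)^{1/2}.$$

Together with (7), this proves (6). If $\gamma=0$, the matrix $\mathbf 1_F-\mathbf B+\mathbf B'$ has the same measurements as $\mathbf 1_F$. Since $0\le\mathbf B\le\mathbf 1_F$, its trace norm is at most $|F|-0.9\mu<\|\mathbf 1_F\|_*$. ∎

Combining the two theorems gives a statement that does not mention the load number.

**Corollary 4.1.** *Let $1\le r_0\le r$. Suppose that each partial permutation matrix of rank at most $r_0$ solves its own problem (3) with probability greater than $1/10$. Use every profile $t=\lceil C\ell^6r/r_0\rceil$ times, with independent coefficients. Then uniform recovery at rank $r$ holds with probability at least $1-\exp(-\ell^3)$.*

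*Proof.* Theorem 4.1 gives $\mathfrak L_{r_0}>10^{-4}/\ell$. Since $\mathfrak m_r\le(r/r_0)\mathfrak m_{r_0}$, the repeated design has load number at least $10^{-4}C\ell^5$ at rank $r$. For large $C$ this exceeds $8C_0\log^5(2tnd)$, and Theorem 3.1(b) applies. ∎

The corollary repeats the same profiles. We do not prove the analogous statement for fresh profiles drawn from a distribution.

## 5. Applications to Noisy Recovery

### 5.1 A general error bound

Following Hamidi and Bayati (2022), we consider any estimator whose loss (2) is at most that of $\mathbf B^\star$, and put $\boldsymbol\Sigma=n^{-1}\sum_i\varepsilon_i\mathbf X_i$. Here neither $\mathbf B^\star$ nor the estimator is subject to a spikiness bound. The errors that we control are the prediction and trace-norm errors.

**Corollary 5.1.** *Suppose that $\gamma>0$, $\mathfrak L_r(\gamma)\ge288K$, and (5) holds. Let $\bar r=2Kn/(\gamma\mathfrak L_r(\gamma))$. For every $\mathbf B^\star$ of rank at most $r$, every positive $\lambda\ge3\|\boldsymbol\Sigma\|_{\rm op}$, and every $\widehat{\mathbf B}$ with $\mathcal L(\widehat{\mathbf B})\le\mathcal L(\mathbf B^\star)$,*

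$$\frac1n\|\mathfrak X(\widehat{\mathbf B}-\mathbf B^\star)\|_2^2\le4\lambda^2\bar r,\qquad\|\widehat{\mathbf B}-\mathbf B^\star\|_*\le6\lambda\bar r.$$

*Proof.* Let $\boldsymbol\Delta=\widehat{\mathbf B}-\mathbf B^\star$ and $x=\|\mathfrak X(\boldsymbol\Delta)\|_2/\sqrt n$. By (5), $\|\boldsymbol\Delta\|_{(r)}\le\|\boldsymbol\Delta\|_*/12+\sqrt{\bar r}\,x$. Expanding the loss and using Fact A.2,

$$x^2\le\tfrac23\lambda\|\boldsymbol\Delta\|_*+\lambda\big(2\|\boldsymbol\Delta\|_{(r)}-\|\boldsymbol\Delta\|_*\big)\le2\lambda\sqrt{\bar r}\,x-\tfrac16\lambda\|\boldsymbol\Delta\|_*.$$

This gives $x\le2\lambda\sqrt{\bar r}$. The second bound follows because $2\lambda\sqrt{\bar r}\,x-x^2\le\lambda^2\bar r$. ∎

### 5.2 Randomly placed patterns

Fix a nonempty *pattern* of $pd^2$ entries, with at most $\kappa$ in each line. Obtain $M_1,\dots,M_n$ by applying independent uniform permutations to its rows and to its columns, and let $\mathbf S_i=p^{-1}\mathbf 1_{M_i}$. The three examples of the introduction are of this form. Put

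$$n_0=rd+\frac{\kappa(1+\log r)}{p}.$$

**Proposition 5.1.** *If $n\ge Cn_0\log d$, then with probability at least $1-1/d$,*

$$\mathfrak L_r(\gamma)\ge\frac{n}{64(n_0+r\gamma)}\qquad\text{for all }\gamma\ge0.$$

*Proof.* Let $M$ be distributed as $M_1$. Given $a\in M$, an entry sharing no line with $a$ belongs to $M$ with probability at most $pd^2/(d-1)^2\le4p$. Similarly, a line not containing $a$ meets $M$ in at most $2dp$ entries on average.

Fix a matching $F$ of size $k\le r$ and lines $L_1,\dots,L_k$, and put $V(M)=\sum_j|M\cap L_j|$. Each line contains at most one entry of $F$, so

$$\mathbb E|M\cap F|=pk,\qquad\mathbb E|M\cap F|^2\le pk(1+4pk),\qquad\mathbb E\big[|M\cap F|\,V(M)\big]\le pk(\kappa+2kdp).$$

Let $R=4(\kappa+2kdp)$. By Markov's inequality, the variable

$$|M\cap F|\cdot\mathbb I\big(V(M)\le R,\ |M\cap F|\le4(1+4pk)\big)$$

has mean at least $pk/2$. Chernoff's inequality therefore gives

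$$\sum_i|M_i\cap F|\,\mathbb I(V(M_i)\le R)\ge npk/4,\tag{8}$$

except with probability $\exp\big(-npk/(64(1+4pk))\big)\le d^{-6k}$. There are at most $d^{4k}$ choices of $F,L_1,\dots,L_k$. Thus, with probability at least $1-1/d$, (8) holds for all choices and all $k\le r$.

Now let $\mathfrak m_d(\chi)=1$. By Fact A.1 there is a probability vector $x$ on lines such that $\chi(M)\le x[M]:=\sum_Lx_L|M\cap L|$ for every $M$. Draw $L_1,\dots,L_k$ independently from $x$. For fixed $M_i$, the variable $V(M_i)$ has mean $kx[M_i]$ and variance at most $\kappa kx[M_i]$. By Chebyshev's inequality,

$$\mathbb P(V(M_i)\le R)\le1\wedge\frac{2R}{kx[M_i]}\le\frac{2R+kp\gamma}{k(\chi(M_i)+p\gamma)}.$$

Average (8) over the lines and multiply by $\min_{a\in F}\chi_a$. Since the loads on $F$ sum to at most $k\operatorname{load}_\gamma(\chi)$, we obtain

$$\min_{a\in F}\chi_a\le\frac{\operatorname{load}_\gamma(\chi)}{n}\Big(\frac{32\kappa}{pk}+64d+4\gamma\Big).$$

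Apply this to the $k$ heaviest entries of a matching that attains $\mathfrak m_r(\chi)$, and sum over $k$. ∎

Take $\gamma=n_0/r$ and apply Theorem 3.1 conditionally on the $M_i$. If $n\ge C\ell^5n_0$, then with probability at least $1-1/d-\exp(-\ell^3)$, uniform recovery holds and Corollary 5.1 applies with $\bar r\le256Kr$.

**Remark 5.1 (Optimality).** Suppose that the pattern has $\nu$ nonempty rows, each with $\kappa$ entries. Then $\kappa/p=d^2/\nu$. If $n<d^2/\nu$, some row is met by fewer than $d$ measurements, and the kernel contains a rank-one matrix. If $n<rd$, it contains a nonzero matrix supported on $r$ rows. Hence the threshold is

$$rd+d^2/\nu$$

up to logarithms, and no method does better.

For comparison, the exact recovery condition of Hamidi and Bayati reads $(\mathbb E\|\boldsymbol\Sigma_R\|_{\rm op})^2\lesssim\nu_0/(\mathfrak c^2r)$ in their notation. Their truncation assumption, tested on a single-entry matrix, forces $\nu_0/\mathfrak c^2\le2p$ for every choice of spikiness norm. Their condition therefore needs $n\gtrsim rd/p$. For a diagonal pattern this is $rd^2$, whereas the threshold is $rd$ up to logarithms.

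## 6. Applications to Exact Recovery

We now add column measurements to multi-task learning. Every row is measured $m_1$ times and every column $m_2$ times, each time with a fresh Gaussian vector. We assume $m_1+m_2\ge1$.

**Proposition 6.1.** *For this design, $t\le\mathfrak L_r\le4t$, where*

$$t=\max\Big\{\sqrt{\frac{m_1m_2}{rd}},\ \frac{m_1}{d},\ \frac{m_2}{d}\Big\}.$$

*Proof.* Let $\mathfrak m_d(\chi)=1$ and $\theta=\operatorname{load}_0(\chi)$. The heaviest entry carries at least a $1/d$ share of its row and of its column, so $\theta\ge(m_1\vee m_2)/d$. Since $\mathfrak m_r(\chi)\le1$, this accounts for the last two terms of $t$.

Suppose that $m_1m_2>0$, and let $R_j$ and $C_k$ be the row and column sums of $\chi$. Then $\chi_{jk}\le\theta R_j/m_1$ and $\chi_{jk}\le\theta C_k/m_2$. The total weight is at most $d$, because $[d]^2$ is a union of $d$ matchings. Summing the second inequality over $k$ gives $R_j\le\theta d/m_2$. Therefore

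$$\mathfrak m_r(\chi)\le1\wedge\frac{rd\,\theta^2}{m_1m_2}\le\theta\sqrt{\frac{rd}{m_1m_2}},$$

which proves $\mathfrak L_r\ge t$.

For the upper bound, take $\chi=UV^\top$. Let the first $r$ coordinates of $U$ and $V$ equal one. Let the remaining coordinates equal $m_2/(dt)$ for $U$ and $m_1/(dt)$ for $V$; both values are at most one. Row measurements contribute at most $m_1/\|V\|_1\le t$ to the load, and column measurements likewise contribute at most $t$. Also $\mathfrak m_r(\chi)=r$, while $\mathfrak m_d(\chi)=\langle U,V\rangle\le2r$ by the rearrangement inequality. Since $\operatorname{load}_0$ is invariant under scaling, $\mathfrak L_r\le4t$. ∎

With $m_2=0$ we find again that multi-task learning needs about $d$ measurements per task. The symmetric case has a different threshold.

**Corollary 6.1.** *Let $m_1=m_2=m$, so that $n=2dm$.*

1. *If $n\ge C\ell^5d\sqrt{rd}$, uniform recovery holds with probability at least $1-\exp(-\ell^3)$.*
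2. *If $n\le c\,d\sqrt{rd}/\ell$, program (3) fails on a fixed partial permutation matrix of rank at most $r$ with probability at least $0.9$.*
3. *If $n\ge4rd$, then $\mathfrak X$ is almost surely injective on matrices of rank at most $r$.*

*Proof.* The first two parts follow from Proposition 6.1 and Theorems 3.1 and 4.1. The third is a dimension count. Fix nonempty $I,J\subseteq[d]$. Consider the unit-norm matrices of rank at most $2r$ whose sets of nonzero rows and columns are exactly $I$ and $J$. They form a semialgebraic set of dimension less than $2r(|I|+|J|)$.

For any one of them to lie in the kernel, the Gaussian coefficients must satisfy $m(|I|+|J|)$ independent linear equations. Since $m\ge2r$, the coefficients for which some such matrix lies in the kernel form a semialgebraic set of less than full dimension. This set has probability zero, and there are finitely many pairs $(I,J)$. ∎

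Suppose instead that each measurement picks a uniformly random line. This sampling distribution is isotropic up to scaling. For $n\ge Cd\log d$, all lines receive between $n/(4d)$ and $n/d$ measurements with probability at least $1-1/d$. By monotonicity, the same three thresholds then hold up to constants.

## Appendix A. Auxiliary Results

**Fact A.1** (Egerváry's theorem and integrality of flows; see Schrijver, 2003). For a weighting $\chi$,

$$\mathfrak m_d(\chi)=\min\Big\{\sum_Lx_L:\ x\ge0,\ \chi\le\sum_Lx_L\mathbf 1_L\Big\},$$

where $L$ ranges over lines. A weighting with line sums at most one and total weight at most $r$ is a convex combination of indicators of matchings of size at most $r$.

**Fact A.2** (a consequence of Mirsky's inequality; see Bhatia, 1997). If $\mathbf B$ has rank at most $r$, then $\|\mathbf B+\boldsymbol\Delta\|_*\ge\|\mathbf B\|_*+\|\boldsymbol\Delta\|_*-2\|\boldsymbol\Delta\|_{(r)}$.

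**Fact A.3** (Laplace transform bounds; see Tropp, 2012). Let $\mathbf G$ have independent entries with $\mathbb E\exp(u\mathbf G_a)\le\exp(u^2v_a/2)$ for all real $u$. If all line sums of $v$ are at most $\sigma^2$, then $\mathbb E\|\mathbf G\|_{\rm op}\le\sigma\sqrt{2\log(2d)}$. Also, $\mathbb E\max_a|\mathbf G_a|/\sqrt{v_a}\le\sqrt{2\log(2d^2)}$.

**Fact A.4** (matrix Chernoff inequality; Tropp, 2012). Let $\mathbf H$ be a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $R$. If $\mathbb E\mathbf H\succeq u\mathbf I$, then $\mathbf H\succeq u\mathbf I/2$, except with probability $n\exp(-u/(8R))$.

**Fact A.5** (symmetrization, contraction and bounded differences; see Boucheron et al., 2013). Let $\mathbf Z_1,\dots,\mathbf Z_b$ be independent, symmetric, integrable random matrices. Let $\mathcal T$ be a compact set of matrices and $\varphi_t(x)=|x|\wedge t$. With probability at least $1-\exp(-2u^2b)$,

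$$\sup_{\boldsymbol\Delta\in\mathcal T}\sum_i\big[\mathbb E\varphi_t(\langle\mathbf Z_i,\boldsymbol\Delta\rangle)-\varphi_t(\langle\mathbf Z_i,\boldsymbol\Delta\rangle)\big]\le2\,\mathbb E\sup_{\boldsymbol\Delta\in\mathcal T}\Big\langle\sum_i\mathbf Z_i,\boldsymbol\Delta\Big\rangle+utb.$$

We also use the minimax theorem for continuous convex–concave functions on products of compact convex sets.

## Appendix B. Proof of Theorem 3.1

Fix $\gamma>0$ with $\mathfrak L:=\mathfrak L_r(\gamma)\ge2K$. The constants $C,c,C_1$ in this appendix do not depend on $C_0$.

### B.1 Two auxiliary norms

By (4) applied to $\mathbf 1_{\{a\}}$, each entry $a$ has $s_{ia}>0$ for at least $K$ indices $i$. Hence the set

$$\mathcal B_a=\Big\{\beta\in[0,1/K]^n:\ \sum_i\beta_i=1,\ \beta_i=0\text{ if }s_{ia}=0\Big\}$$

is nonempty. Define

$$\tau_a(\chi)=\min_{\beta\in\mathcal B_a}\sum_i\frac{\beta_i^2z_i(\chi)}{s_{ia}},\qquad\mathcal P=\{\chi\ge0:\ \chi\le K\tau(\chi),\ \mathfrak m_d(\chi)\le1\}.$$

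Each $\tau_a$ is positive, continuous, concave and nondecreasing, and $\tau_a(\chi/2)\ge\tau_a(\chi)/2$. The set $\mathcal P$ is compact and convex, and contains zero.

Normalize the measurements by $\omega_i^2=\max_{\chi\in\mathcal P}z_i(\chi)$, writing $\bar{\mathbf X}_i=\mathbf X_i/\omega_i$, $\bar s_{ia}=s_{ia}/\omega_i^2$ and $\bar z_i=z_i/\omega_i^2$. Define norms on matrices and on $\mathbb R^n$ by

$$N(\mathbf A)^2=\max_{\chi\in\mathcal P}\sum_a\tau_a(\chi)\mathbf A_a^2,\qquad\|w\|_{\mathcal P}^2=\max_{\chi\in\mathcal P}\sum_iw_i^2\bar z_i(\chi),$$

and let $N^*$ be the dual norm of $N$. All of these objects are deterministic. Since $\max_{\mathcal P}\bar z_i=1$ and $\bar z_i\ge\gamma/\omega_i^2$,

$$\max_i|w_i|\le\|w\|_{\mathcal P},\qquad\sum_i|w_i\langle\bar{\mathbf X}_i,\boldsymbol\Delta\rangle|\le\|w\|_{\mathcal P}\frac{\|\mathfrak X(\boldsymbol\Delta)\|_2}{\sqrt\gamma}.\tag{9}$$

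**Lemma B.1.**

(a) *If $\chi\in\mathcal P$, $0\le\psi\le K\tau(\chi)$ and $\mathfrak m_d(\psi)\le1$, then $\sum_{i,a}w_i^2\bar s_{ia}\psi_a\le2\|w\|_{\mathcal P}^2$ for all $w$.*

(b) *If $\chi\in\mathcal P$, then $\mathfrak m_r(\tau(\chi))\le2/\mathfrak L$. Consequently, $\|\boldsymbol\Delta\|_{(r)}\le\sqrt{2/\mathfrak L}\,N^*(\boldsymbol\Delta)$ for all $\boldsymbol\Delta$.*

(c) *For every $\mathbf A$ there are vectors $(\beta_{ia})_i\in\mathcal B_a$ such that $w_i=\big(\sum_a\mathbf A_a^2\beta_{ia}^2/\bar s_{ia}\big)^{1/2}$ satisfies $\|w\|_{\mathcal P}=N(\mathbf A)$.*

*Proof.* (a) The weighting $\chi'=(\chi\vee\psi)/2$ has $\mathfrak m_d(\chi')\le1$ and $\chi'\le K\tau(\chi)/2\le K\tau(\chi')$. So $\chi'\in\mathcal P$, and the claim follows from $\psi\le2\chi'$.

(b) Let $F$ be a matching with $|F|\le r$. Put $u=K\sum_{a\in F}\tau_a(\chi)$ and $\chi'=\chi\vee(K\tau(\chi)\circ\mathbf 1_F)$. Then $\chi'\le K\tau(\chi)\le K\tau(\chi')$.

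We claim that $\operatorname{load}_\gamma(\chi')\le K$. Otherwise, for some $a$, the numbers $\theta_i=s_{ia}\chi'_a/z_i(\chi')\in[0,1]$ have sum $\theta>K$. The vector $(\theta_i/\theta)_i$ then lies in $\mathcal B_a$ and gives $\tau_a(\chi')\le\chi'_a/\theta<\chi'_a/K$, a contradiction.

We have $\mathfrak m_d(\chi')\le1+u$ and $\mathfrak m_r(\chi')\ge u$. Applying (4) to $\chi'/(1+u)$ gives $\mathfrak Lu/(1+u)\le K$. Hence $u\le2K/\mathfrak L$, which is the first assertion.

For the second, $\|\boldsymbol\Delta\|_{(r)}=\langle\mathbf A,\boldsymbol\Delta\rangle$ for a partial isometry $\mathbf A$ of rank at most $r$. The weighting $\mathbf A\circ\mathbf A$ has line sums at most one and total at most $r$. By Fact A.1 and the first assertion, $N(\mathbf A)^2\le2/\mathfrak L$.

(c) Apply the minimax theorem to $\sum_{i,a}\mathbf A_a^2\beta_{ia}^2z_i(\chi)/s_{ia}$, which is convex in $\beta$ and affine in $\chi$. ∎

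### B.2 A width estimate

Let $\mathcal T=\{\boldsymbol\Delta:N^*(\boldsymbol\Delta)\le1,\ \|\boldsymbol\Delta\|_*\le K^{-1/2}\}$.

**Lemma B.2.** *For every deterministic $w\in\mathbb R^n$,*

$$\mathbb E\sup_{\boldsymbol\Delta\in\mathcal T}\Big\langle\sum_iw_i\bar{\mathbf X}_i,\boldsymbol\Delta\Big\rangle\le5\sqrt{\ell/K}\,\|w\|_{\mathcal P}.$$

*Proof.* Assume $\|w\|_{\mathcal P}=1$. The matrix $\mathbf G=\sum_iw_i\bar{\mathbf X}_i$ is of the type in Fact A.3, with $v_a=\sum_iw_i^2\bar s_{ia}$. Let $\pi$ range over the convex hull of the indicators of lines, so that $\mathfrak m_d(\pi)\le1$. Since $\tau_a$ is concave, the minimax theorem and Lemma B.1(a) give

$$\min_{\phi\in[0,1]^{d\times d}}\ \max_{\pi,\ \chi\in\mathcal P}\ \sum_av_a\big[\phi_a\pi_a+(1-\phi_a)K\tau_a(\chi)\big]=\max_{\pi,\ \chi\in\mathcal P}\sum_av_a\big(\pi_a\wedge K\tau_a(\chi)\big)\le2.$$

For a minimizing $\phi$, the line sums of $\phi\circ v$ are at most $2$, and $\sum_a(1-\phi_a)v_a\tau_a(\chi)\le2/K$ on $\mathcal P$. For $\boldsymbol\Delta\in\mathcal T$ it follows that

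$$\langle\mathbf G,\boldsymbol\Delta\rangle\le\frac{\|\phi\circ\mathbf G\|_{\rm op}}{\sqrt K}+N(\mathbf G-\phi\circ\mathbf G)\le\frac1{\sqrt K}\Big(\|\phi\circ\mathbf G\|_{\rm op}+\sqrt2\max_a\frac{|\mathbf G_a|}{\sqrt{v_a}}\Big).$$

By Fact A.3, the expectation of the bracket is at most $(2+2\sqrt2)\sqrt\ell$. ∎

### B.3 A small family of subsets

A union bound over all $b$-subsets of $[n]$ costs about $b\log(n/b)$ in the exponent, whereas Fact A.5 supplies only a small multiple of $b$. The next lemma removes this difficulty.

Let $\mathcal I$ be the family of sets $\{i:\bar s_{ia}\ge u\}$ with $a\in[d]^2$ and $u>0$. It contains the empty set, and $|\mathcal I|\le(n+1)d^2\le\exp(2\ell)$. Let $\mathcal U_h$ consist of the sets

$$\{i:\ i\text{ lies in at least }q\text{ of }I_1,\dots,I_h\},\qquad I_1,\dots,I_h\in\mathcal I,\quad q\in[h].$$

These families increase with $h$, and $|\mathcal U_h|\le\exp(3\ell h)$. Let $\mathcal D$ be the set of $t>0$ for which $t^2$ is an integer power of two in $[\exp(-5\ell),d^2]$. Then $|\mathcal D|\le12\ell$.

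**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. If $N^*(\boldsymbol\Delta)=1$, there exist $t\in\mathcal D$, a set $J\subseteq[n]$ of size $b\ge K/(C_1\ell^2)$, and a set $U\in\mathcal U_h$ with $h\le C_1\ell^3b/K$, such that*

$$J\subseteq U\subseteq\Big\{i:\sum_a\bar s_{ia}\boldsymbol\Delta_a^2\ge t^2/4\Big\},\qquad\|\mathbf 1_J\|_{\mathcal P}\le C_1\ell^2tb.$$

*Proof.* The norm $N$ depends only on absolute values of entries, so we can choose $\mathbf A$ with $N(\mathbf A)=1$ and $\sum_a|\mathbf A_a\boldsymbol\Delta_a|=1$. Take $\beta$ and $w$ from Lemma B.1(c), and put

$$x_{ia}=|\mathbf A_a|\beta_{ia}/\sqrt{\bar s_{ia}},\qquad y_{ia}=\sqrt{\bar s_{ia}}\,|\boldsymbol\Delta_a|.$$

Then

$$\sum_ax_{ia}^2=w_i^2,\qquad\sum_{i,a}x_{ia}y_{ia}=1,\qquad x_{ia}y_{ia}\le|\mathbf A_a\boldsymbol\Delta_a|/K.\tag{10}$$

By (9), $x_{ia}\le1$. For $\chi\in\mathcal P$, Lemma B.1(b) gives $K\tau_a(\chi)\le1$. Lemma B.1(a), applied to $\psi=K\tau_a(\chi)\mathbf 1_{\{a\}}$ and the $i$-th basis vector, then gives $\bar s_{ia}\tau_a(\chi)\le2/K$. Since $|\boldsymbol\Delta_a|\le N(\mathbf 1_{\{a\}})$, we also have $y_{ia}\le1$.

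*Step 1: choice of $J$.* Pairs $(i,a)$ with $x_{ia}y_{ia}<\exp(-2\ell)$ contribute at most $1/4$ to the middle sum in (10). For the remaining pairs, both factors lie in $[\exp(-2\ell),1]$. Group these pairs dyadically by $y_{ia}/x_{ia}$. There are $O(\ell)$ groups, so some $\rho>0$ and some group $\Gamma$ satisfy

$$\rho\le y_{ia}/x_{ia}<2\rho\ \text{ on }\Gamma,\qquad\sum_\Gamma y_{ia}^2\ge\rho\sum_\Gamma x_{ia}y_{ia}\ge c\rho/\ell.$$

The nonzero values of $Q_i=\sum_{a:(i,a)\in\Gamma}y_{ia}^2$ lie in $[\exp(-4\ell),d^2]$. A second dyadic grouping gives $t\in\mathcal D$ such that $J=\{i:t^2\le Q_i<2t^2\}$ has size $b$ with

$$\rho\le C\ell^2t^2b.\tag{11}$$

On $J$ we have $w_i\ge t/(2\rho)$. Since $\|w\|_{\mathcal P}=1$, it follows that $\|\mathbf 1_J\|_{\mathcal P}\le2\rho/t\le2C\ell^2tb$.

*Step 2: choice of $U$.* Put $\alpha_a=2\rho|\mathbf A_a\boldsymbol\Delta_a|/K$ and $T=\sum_a\alpha_a=2\rho/K$. On $\Gamma$, (10) gives $y_{ia}^2\le2\rho x_{ia}y_{ia}\le\alpha_a$. Hence

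$$f_i=\sum_a(y_{ia}^2\wedge\alpha_a)$$

is at least $t^2$ for $i\in J$. For every $i$ it is at most $\sum_a\bar s_{ia}\boldsymbol\Delta_a^2$ and at most $T$. With (11), this gives

$$1\le T/t^2\le2C\ell^2b/K,\tag{12}$$

which proves the lower bound on $b$.

Choose an entry $a$ with probability $\alpha_a/T$, then choose $u$ uniformly in $(0,\alpha_a)$, and let $I=\{i:y_{ia}^2\ge u\}$. This random set belongs to $\mathcal I$, and $\mathbb P(i\in I)=f_i/T$.

Draw $h=\lceil24\ell T/t^2\rceil$ independent copies of $I$, and put $\mu=ht^2/T\in[24\ell,h]$. Let $U\in\mathcal U_h$ consist of the indices lying in at least $\mu/2$ copies. By Chernoff's inequality, an index with $f_i\ge t^2$ is omitted with probability at most $\exp(-\mu/8)$. An index with $f_i<t^2/4$ is included with probability at most $\exp(-\mu/12)$. Since $n\exp(-2\ell)<1$, some outcome makes no error of either kind. Finally, (12) gives the bound on $h$. ∎

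### B.4 Completion of the proof

*Part (a).* Consider all triples $(b,t,U)$ with

$$b\ge K/(C_1\ell^2),\qquad t\in\mathcal D,\qquad U\in\mathcal U_{\lfloor C_1\ell^3b/K\rfloor},\qquad|U|\ge b.$$

For each triple, fix a set $J^*\subseteq U$ of size $b$ that minimizes $\|\mathbf 1_{J^*}\|_{\mathcal P}$. This set is deterministic. Apply Fact A.5 to $(\bar{\mathbf X}_i)_{i\in J^*}$ and $\mathcal T$, with $u=c_0/2$ and $c_0=3/64$. The total failure probability is at most

$$\sum_{b\ge C_0\ell^3/C_1}12\ell\,\exp\Big(\frac{3C_1b}{C_0\ell}-\frac{c_0^2b}{2}\Big)\le\exp(-\ell^3)$$

when $C_0$ is large. We work on the event that none of these applications fails.

We claim that

$$N^*(\boldsymbol\Delta)\le\sqrt K\Big(\|\boldsymbol\Delta\|_*+\frac{\|\mathfrak X(\boldsymbol\Delta)\|_2}{\sqrt\gamma}\Big)\qquad\text{for all }\boldsymbol\Delta.\tag{13}$$

If not, there is a $\boldsymbol\Delta$ with $N^*(\boldsymbol\Delta)=1$ for which the bracket is less than $K^{-1/2}$. In particular, $\boldsymbol\Delta\in\mathcal T$. Take $b,t,J,U$ from Lemma B.3, and let $J^*$ be the set assigned to $(b,t,U)$. By minimality,

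$$\|\mathbf 1_{J^*}\|_{\mathcal P}\le\|\mathbf 1_J\|_{\mathcal P}\le C_1\ell^2tb.$$

For $i\in J^*\subseteq U$ and with $\boldsymbol\Delta$ held fixed, the variable $\langle\bar{\mathbf X}_i,\boldsymbol\Delta\rangle$ has variance at least $t^2/4$. By the Paley–Zygmund inequality, its absolute value is at least $t/4$ with probability at least $3/16$. So each expectation on the left side of Fact A.5 is at least $c_0t$. Using Lemma B.2 and (9), we obtain

$$\frac{c_0tb}{2}\le10\sqrt{\frac\ell K}\,\|\mathbf 1_{J^*}\|_{\mathcal P}+\sum_{i\in J^*}|\langle\bar{\mathbf X}_i,\boldsymbol\Delta\rangle|\le11\sqrt{\frac\ell K}\,\|\mathbf 1_{J^*}\|_{\mathcal P}\le\frac{11C_1}{\sqrt{C_0}}\,tb.$$

This is false for large $C_0$. Thus (13) holds, and (5) follows from Lemma B.1(b).

*Part (b).* If $\mathfrak L_r>8K$, there is a deterministic $\gamma>0$ with $\mathfrak L_r(\gamma)>8K$. By part (a), with the stated probability every nonzero $\boldsymbol\Delta\in\ker\mathfrak X$ has $\|\boldsymbol\Delta\|_{(r)}<\|\boldsymbol\Delta\|_*/2$. Fact A.2 then gives $\|\mathbf B^\star+\boldsymbol\Delta\|_*>\|\mathbf B^\star\|_*$ for every $\mathbf B^\star$ of rank at most $r$. ∎
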